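\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\let\theta\vartheta
\let\phi\varphi
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\sW}{\mathsf W}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
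\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{Faster than root-$n$ estimation of the drift of a degenerate diffusion with internal variables and unknown periodic input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron model driven by the increments of an Ornstein-Uhlenbeck process that carries a periodic signal is a degenerate diffusion with internal variables. We observe only the membrane potential on $[0,n]$. The ionic current, the shape and periodicity of the signal, and the initial values of the hidden variables are unknown. Although the process is exponentially ergodic, the usual rates for ergodic diffusions do not apply. For Hodgkin-Huxley type currents we determine the limit experiment, which has the local scales $n^{-1/2}$, $n^{-1}$, $n^{-3/2}$ and a random information matrix, and we construct an efficient estimator. It recovers all reversal potentials and conductance ratios at rate $n^{-1}$. If the current is an unknown $s$-H\"older function of $d$ variables on a compact set, with $s\ge 2d+1$, the minimax rate is $n^{-s/(s+d+1)}$, which is faster than $n^{-1/2}$. Shape and periodicity can then be estimated as well as if the current and the whole state were known.
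\end{abstract}

{\small\noindent\textbf{Keywords:} degenerate diffusion, stochastic Hodgkin-Huxley model, periodic drift, mixed normal limit, minimax rate, partial observation}

\section{Introduction of the model and the problem}\label{sect:intro}

Let $L\in\N_0$, $d:=L+1$ and $\gamma,\sigma\in(0,\infty)$. For a periodic signal $S$ and a one-dimensional Brownian Motion $W$, consider
\begin{align}\label{eq:SDE}
\begin{split}
dX_t&=f(X_t,Y_t)dt+dZ_t,\\
dY_t&=g(X_t,Y_t)dt,\\
dZ_t&=[S(t)-\gamma Z_t]dt+\sigma dW_t .
\end{split}
\end{align}
The \emph{membrane potential} $X$ and the \emph{external variable} $Z$ are real, and the \emph{internal variables} $Y$ take values in $[0,1]^L$. We call $f$ the \emph{current}. This is the degenerate diffusion studied by Holbach \cite{Ho19}, in the case of one adjustable variable and Ornstein-Uhlenbeck input. Its main instance is due to H\"opfner, L\"ocherbach and Thieullen \cite{HLT}.

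\begin{example}\label{ex:HH}
The \emph{stochastic Hodgkin-Huxley model} has $L=3$ and
\[
f(x,y)=-c_{\rm K}\,y_1^4(x-E_{\rm K})-c_{\rm Na}\,y_2^3y_3(x-E_{\rm Na})-c_{\rm L}(x-E_{\rm L})
\]
with conductances $c_{\rm K},c_{\rm Na},c_{\rm L}>0$ and reversal potentials $E_{\rm K},E_{\rm Na},E_{\rm L}$. The internal dynamics are $g_j(x,y)=\alpha_j(x)(1-y_j)-\beta_j(x)y_j$, where
\begin{align*}
\alpha_1(x)&=\frac{0.1-0.01x}{e^{1-0.1x}-1},&
\alpha_2(x)&=\frac{2.5-0.1x}{e^{2.5-0.1x}-1},&
\alpha_3(x)&=0.07e^{-x/20},\\
\beta_1(x)&=0.125e^{-x/80},&
\beta_2(x)&=4e^{-x/18},&
\beta_3(x)&=\frac1{e^{3-0.1x}+1}.
\end{align*}
\end{example}

Suppose that $S$ has an unknown shape parameter $\theta$ and an unknown periodicity $T$, and that $X$ is observed on $[0,n]$. Holbach \cite{Ho19} proved Local Asymptotic Normality in $(\theta,T)$ with the scales $n^{-1/2}$ and $n^{-3/2}$. His argument first computes $Y$ from $X$, and then $Z$ from
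\begin{equation}\label{eq:reconstruct}
Z_t=Z_0+X_t-X_0-\int_0^tf(X_r,Y_r)dr.
\end{equation}
This needs exact knowledge of $f$, $Y_0$ and $Z_0$. In a recording from a real cell none of them is known, and $f$ is often the object of main interest. Moreover, any error in $f$ accumulates in \eqref{eq:reconstruct}, so it is not clear whether the theory survives when $f$ has to be estimated.

We solve the problem with $f$, $(\theta,T)$ and $(Y_0,Z_0)$ all unknown. The accumulation of errors turns out to be an advantage. For the true current the right hand side of \eqref{eq:reconstruct} stays tight, while for almost any other current it wanders off at least like a random walk.

\begin{framed}
\noindent\textbf{Result 1.} In the Hodgkin-Huxley model, the six parameters of $f$ have the local scale $n^{-1/2}$ in one direction, $n^{-1}$ in four directions and $n^{-3/2}$ in one direction. The limit experiment is explicit and has random information. A maximum likelihood estimator that does not use $(Y_0,Z_0)$ is efficient. It recovers the reversal potentials and the ratios of the conductances at rate $n^{-1}$, with a mixed normal limit law.
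\end{framed}

\noindent This is Theorem \ref{thm:par}, which covers general conductance-based currents. The gain persists when no parametric form is assumed (Theorems \ref{thm:np} and \ref{thm:signal}).

\begin{framed}
\noindent\textbf{Result 2.} If $f$ is an unknown $s$-H\"older function on a compact set, $s\ge2d+1$, the minimax rate in $L^2$ is $n^{-s/(s+d+1)}$. It is attained without any knowledge of the input. In this infinite-dimensional model $(\theta,T)$ can still be estimated with the efficiency that \cite{Ho19} allows for known $f$ and complete observation.
\end{framed}

For comparison, regular drift parameters of ergodic diffusions have the rate $n^{-1/2}$ (see \cite{Kut}). The standard nonparametric rate for a drift of $d$ variables is $n^{-s/(2s+d)}$, up to logarithms, both for elliptic diffusions \cite{Dal,Str} and for kinetic ones \cite{DS}. Its exponent stays below $1/2$, whereas ours exceeds $1/2$ and tends to $1$ as $s\to\infty$.

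The closest earlier result is H\"opfner's \cite{Hoe}. For known $f$ and a known starting point, he showed that a constant input to the Hodgkin-Huxley model has the scale $n^{-3/2}$. This is the fastest direction in Result 1. Conductances have been estimated by linear regression in \cite{HAP,BSS}, and \cite{BSS} exploits the contraction of the internal dynamics, as we do.

The mechanism behind the scale $n^{-1}$ is known in econometrics from cointegration \cite{Phi,Jeg} and from regression with over-differenced errors \cite{PS}, and our mixed normal law has the form found in \cite{Phi}. Nonparametric regression with dependent errors is treated in \cite{FB} for a fixed design and in \cite{Yang} for a design independent of the errors. In \eqref{eq:SDE} the whole design $(X,Y)$ is a function of the one-dimensional error $Z$. We therefore have to find out which wrong currents produce a random walk and how large its variance is (Proposition \ref{prop:Gamma}), and to show that this walk is asymptotically independent of $W$.

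\section{Main results and applications}\label{sect:results}

The function $g$ is known, and the following assumption is in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] \textbf{Gating structure:} $g_j(x,y)=\alpha_j(x)(1-y_j)-\beta_j(x)y_j$ with smooth positive functions $\alpha_j,\beta_j$ such that $\alpha_j+\beta_j\ge\kappa>0$.
\end{itemize}
Let $\hat Y$ solve $d\hat Y_t=g(X_t,\hat Y_t)dt$ with an arbitrary $\hat Y_0\in[0,1]^L$. This process is observable, and
\begin{equation}\label{eq:contract}
|\hat Y_t-Y_t|\le\sqrt L\,e^{-\kappa t}.
\end{equation}
Define $y^*\in(0,1)^L$ by $g(0,y^*)=0$. Let $\mathtt A$ be the closure of the set of points reached from $y^*$ by solutions of $\dot y=g(x(t),y)$ with continuous $x(\cdot)$, and let $O$ be its interior. The set $\mathtt A$ is invariant and attracts $Y$, and $O\neq\emptyset$ by Lemma \ref{lem:erg}. For $L=0$ the variable $y$ is simply omitted.

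A set $\cF\subset C^2(\R\times[0,1]^L)$ of currents is called \emph{admissible} if it has the next two properties.
\begin{itemize}
\item[\textbf{(A2)}] \textbf{Regularity and dissipation:} $\cF$ is bounded in $C^2_{\rm loc}$ and compact in $C^1_{\rm loc}$. There are $c,C>0$ such that all $f\in\cF$ satisfy $xf\le C-cx^2$ and $|f|+|\nabla_yf|\le C(1+|x|)$.
\item[\textbf{(A3)}] \textbf{Non-degeneracy:} There is a bounded open interval $J$ on which the functions $1,f(\cdot,y),g_1(\cdot,y),\ldots,g_L(\cdot,y)$ are linearly independent, for all $f\in\cF$ and $y\in(0,1)^L$.
\end{itemize}
Whenever the signal is to be estimated, we assume $S=S_{(\theta,T)}:=S_\theta(\cdot/T)$ and the following.
\begin{itemize}
\item[\textbf{(S1)}] \textbf{Regularity:} $\Theta\subset\R^D$ is open, $(\theta,r)\mapsto S_\theta(r)$ is $C^3$ on $\Theta\times\R$ and $1$-periodic in $r$, and $\int_0^1S_\theta(r)dr=0$.
\item[\textbf{(S2)}] \textbf{Independent derivatives:} $\d_{\theta_1}S_\theta,\ldots,\d_{\theta_D}S_\theta,S_\theta'$ are linearly independent.
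\item[\textbf{(S3)}] \textbf{Identifiability:} The true $(\theta,T)$ is an interior point of a known compact set $\cK\subset\Theta\times(0,\infty)$ on which $(\theta,T)\mapsto S_{(\theta,T)}$ is injective.
\end{itemize}

\begin{remark}\label{rem:shift}
Replacing $(S,Z_0)$ by $(S+c,Z_0+c/\gamma)$ shifts $Z$ by a constant and leaves $(X,Y)$ unchanged. The mean of the signal is thus not identifiable when $Z_0$ is unknown, and the last condition in (S1) is only a normalization.
\end{remark}

We will work with $A:=X-Z$ and $\Phi:=(X,A,Y)$, and write $v=(x,a,y)$ for points of $\mathtt E:=\R^2\times[0,1]^L$. In these coordinates \eqref{eq:SDE} reads
\begin{equation}\label{eq:SDE2}
dX_t=b(t,\Phi_t)dt+\sigma dW_t,\qquad dA_t=f(X_t,Y_t)dt,\qquad dY_t=g(X_t,Y_t)dt,
\end{equation}
where $b(t,v):=f(x,y)+S(t)-\gamma(x-a)$. For admissible $\{f\}$, Section \ref{sect:erg} shows that there is a unique solution law which is invariant under the time shift by $T$. We call it \emph{stationary} and denote its marginals by $\mu_t$. For $T$-periodic $F(t,v)$, and for continuous functions $\phi,\phi'$ of linear growth, we set
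\[
\bar F:=\frac1T\int_0^T\mu_tF(t,\cdot)\,dt,\qquad
\Gamma(\phi,\phi'):=\lim_{t\to\infty}\frac1t\,\mathrm{Cov}\Big(\int_0^t\phi(\Phi_r)dr,\int_0^t\phi'(\Phi_r)dr\Big).
\]
We call $\Gamma(\phi):=\Gamma(\phi,\phi)$ the \emph{long-run variance} of $\phi$.

Our parametric model is the following.
\begin{itemize}
\item[\textbf{(C)}] \textbf{Conductance-based currents:} $\cV$ is a finite-dimensional space of polynomials in $(x,y)$ which are affine in $x$, and $1\in\cV$. The true current $f\in\cV$ satisfies $\d_xf<0$ on $\R\times[0,1]^L$. The functions $1,x,\alpha_1,\beta_1,\ldots,\alpha_L,\beta_L$ are linearly independent on some bounded open interval.
\end{itemize}
Under (C) the set $\{f\}$ is admissible, and by Proposition \ref{prop:Gamma} we have $\bar f=0$ and the null space of $\Gamma$ in $\cV$ is spanned by $1$ and $f$. With $q:=\dim\cV-2$ we can therefore complete $1,f$ to a basis of $\cV$ by functions $\phi=(\phi_1,\ldots,\phi_q)^\top$ such that $\bar\phi_i=0$ and $\Gamma(\phi_i,\phi_j)=\delta_{ij}$.

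The local parameter is $h=(h',h'')$, where $h'=(h_1,h_2,h_3)\in\R^D\times\R\times\R$ and $h''=(h_4,h_5,h_6)\in\R^q\times\R\times\R$. Let $\P_{n,h}$ be the law of $(X_t)_{t\le n}$ when $X_0,Y_0$ are kept and $\theta,T,f,Z_0$ are replaced by
\begin{equation}\label{eq:local}
\theta+\frac{h_1}{n^{1/2}},\qquad T+\frac{h_2}{n^{3/2}},\qquad
f+\frac{h_3f}{n^{1/2}}+\frac{h_4^\top\phi}{n}+\frac{h_5}{n^{3/2}},\qquad
Z_0+\frac{h_3(\bar a-A_0)-h_6}{n^{1/2}}.
\end{equation}
Here $\bar a$ is the average of the coordinate $a$. With $u(v):=f(x,y)+\gamma(a-\bar a)$, put
\[
\xi_r(t,v):=\begin{pmatrix}\nabla_\theta S_\theta(t/T)\\-rT^{-2}S'_\theta(t/T)\\u(v)\end{pmatrix},\qquad
\cI:=\frac1{\sigma^2}\int_0^1\overline{\xi_r\xi_r^\top}\,dr .
\]
The upper left $(D+1)\times(D+1)$ block $\cI_0$ of $\cI$ is the Fisher Information of \cite{Ho19}.

For known $\gamma$, let $(\hat\theta_n,\hat T_n,\hat f_n,\hat z_n)$ maximize
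\begin{equation}\label{eq:contrast}
\int_0^n\hat b_t\,dX_t-\frac12\int_0^n\hat b_t^2\,dt
\end{equation}
over $(\tilde\theta,\tilde T,\tilde f,z)\in\cK\times\cV\times\R$, where
\[
\hat b_t:=\tilde f(X_t,\hat Y_t)+S_{(\tilde\theta,\tilde T)}(t)-\gamma\Big(z+X_t-X_0-\int_0^t\tilde f(X_r,\hat Y_r)dr\Big).
\]
For fixed $(\tilde\theta,\tilde T)$ this is a linear least squares problem. A maximizer exists with probability tending to one; we take any measurable choice.

\begin{thm}[Limit experiment and efficient estimation]\label{thm:par}
Grant (C) and (S1) - (S3), and fix any starting point.
\begin{enumerate}
\item[(i)] There are statistics $\cS_n,\cJ_n$ such that for every bounded sequence $(h^n)$
\[
\log\frac{d\P_{n,h^n}}{d\P_{n,0}}=(h^n)^\top\cS_n-\frac12(h^n)^\top\cJ_nh^n+o_{\P_{n,0}}(1).
\]
Under $\P_{n,0}$ they converge jointly in law to
\[
\cS=\begin{pmatrix}\sG\\ \frac\gamma\sigma\int_0^1U_r\,d\sW_r\end{pmatrix},\qquad
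\cJ=\begin{pmatrix}\cI&0\\0&\frac{\gamma^2}{\sigma^2}\int_0^1U_rU_r^\top dr\end{pmatrix},\qquad
\text{where }U_r=\begin{pmatrix}\sB_r\\r\\1\end{pmatrix}.
\]
Here $\sB$ is a $q$-dimensional standard Brownian Motion. The vector $\sG\sim\cN(0,\cI)$ is jointly Gaussian with $\sB$ and independent of the bridge $(\sB_r-r\sB_1)_{r\le1}$. The standard Brownian Motion $\sW$ is independent of $(\sB,\sG)$. The matrix $\cJ$ is almost surely invertible.

\item[(ii)] Up to $o_{\P_{n,0}}(1)$, the local coordinates $\hat h_1,\ldots,\hat h_5$ of $(\hat\theta_n,\hat T_n,\hat f_n)$ equal the corresponding components of $\cJ_n^{-1}\cS_n$. For every bounded sequence $(h^n)$, the error $(\hat h_i-h^n_i)_{i\le4}$ converges in law under $\P_{n,h^n}$ to
\[
\mathsf e:=\Big(\cI^{-1}\sG,\ \frac\sigma\gamma\Big(\int_0^1\tilde\sB_r\tilde\sB_r^\top dr\Big)^{-1}\int_0^1\tilde\sB_r\,d\sW_r\Big),
\]
where $\tilde\sB$ is $\sB$ minus its $L^2[0,1]$-projection on the affine functions. The two components of $\mathsf e$ are independent.

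\item[(iii)] Let $l(e)=l_0(|Pe|)$ with a matrix $P$ and a bounded continuous non-decreasing function $l_0$. All estimators $\tilde h_n$ of $(h_i)_{i\le4}$, including those that use $Y_0$, satisfy
\[
\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|h|\le C}\E_{n,h}\,l\big(\tilde h_n-(h_i)_{i\le4}\big)\ge\E\,l(\mathsf e).
\]
By (ii), our estimator attains this bound.
\end{enumerate}
\end{thm}

Next we drop the parametric form.
\begin{itemize}
\item[\textbf{(H)}] \textbf{H\"older class:} $\cF=f_0+\cH$, where $\{f_0\}$ is admissible with interval $J$, and $\cH$ is a closed centred ball of the $s$-H\"older functions on $\R^d$ with support in $Q$. Here $s\ge2d+1$, and $Q\subset(\R\setminus\bar J)\times O$ is compact with non-empty interior.
\end{itemize}
As usual, $s$-H\"older means that the derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$. The class $\cF$ is then admissible.

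\begin{thm}[Minimax rate for the current]\label{thm:np}
Grant (H), and fix a periodic $C^1$ signal and a starting point. There are $c,C>0$ such that for all large $n$
\[
c\,n^{-\frac{2s}{s+d+1}}\le\inf_{\tilde f_n}\sup_{f\in\cF}\E_f\|\tilde f_n-f\|_{L^2(Q)}^2\le C\,n^{-\frac{2s}{s+d+1}},
\]
where $\tilde f_n$ ranges over all estimators based on $(X_t)_{t\le n}$. The lower bound holds even if everything except $f$ is known. The upper bound is attained by an $\cF$-valued estimator $\check f_n$ which does not depend on $S,\gamma,\sigma,Y_0,Z_0$ and which also satisfies $\|\check f_n-f\|_\infty=o_\P(n^{-1/2})$.
\end{thm}

\begin{thm}[No loss for shape and periodicity]\label{thm:signal}
Grant (H) and (S1) - (S3), and let $f\in\cF$. Put $\check Z_t:=X_t-X_0-\int_0^t\check f_n(X_r,\hat Y_r)dr$, and let $(\check\theta_n,\check T_n)$ maximize
\[
\int_0^nS_{(\tilde\theta,\tilde T)}(t)\,(d\check Z_t+\gamma\check Z_tdt)-\frac12\int_0^nS_{(\tilde\theta,\tilde T)}(t)^2dt
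\]
over $\cK$. Then
\[
\big(n^{1/2}(\check\theta_n-\theta),\,n^{3/2}(\check T_n-T)\big)=\cI_0^{-1}\cS_n^0+o_\P(1)\ \Longrightarrow\ \cN(0,\cI_0^{-1}),
\]
where $\cS^0_n=\sigma^{-1}n^{-1/2}\int_0^n\big(\nabla_\theta S_\theta(t/T),-\frac t{nT^2}S'_\theta(t/T)\big)dW_t$ is the score of \cite{Ho19} for known $f$ and complete observation.
\end{thm}

\begin{example}
Example \ref{ex:HH} satisfies (A1), since each $\alpha_j+\beta_j$ is positive and stays away from zero as $x\to\pm\infty$. The functions $\alpha_1,\alpha_2,\beta_3$ are meromorphic and have poles with real parts $10$, $25$ and $30$ respectively. The other three are exponentials with distinct non-zero exponents. So the independence in (C) holds on every interval.

Theorem \ref{thm:par} applies with $\cV=\mathrm{span}\{1,x,y_1^4,xy_1^4,y_2^3y_3,xy_2^3y_3\}$ and $q=4$. It gives
\[
\hat f_n=(1+n^{-1/2}\hat h_3)\big(f+n^{-1}\hat h_4^\top\phi+O_\P(n^{-3/2})\big).
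\]
Reversal potentials and conductance ratios do not change when $f$ is multiplied by a constant, which yields Result 1. In (H) we can place $J$ anywhere, so $Q$ may be any compact subset of $\R\times O$ with interior points. The minimax rate is $n^{-s/(s+5)}$ for $s\ge9$.
\end{example}

\begin{remark}
1.) The matrix $\cI$ does not depend on $\cV$. For estimating $(\theta,T)$ in Theorem \ref{thm:par}, only the unknown common factor of the conductances costs anything.

2.) Some normalization of the current, such as its being known near $J$ in (H), is necessary for a rate faster than $n^{-1/2}$. For the perturbation $cf+g\cdot\nabla\chi(y)$, the integral along the path is $c(A_t-A_0)+\chi(Y_t)-\chi(Y_0)$. This is bounded in $L^2(\P)$, so the information in such a direction is only of order $n$.

3.) We do not treat unknown $g$, other equations for $Z$, or $s<2d+1$.
\end{remark}

\section{Proofs and supplementary results}\label{sect:proofs}

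In Sections \ref{sect:erg} and \ref{sect:var}, $\cF$ is admissible, $f\in\cF$, and $S$ is a $T$-periodic $C^1$ function. Constants $c,C>0$ may change from line to line. They do not depend on $f\in\cF$ or on $n$. We write $\|\cdot\|_p$ for the norm of $L^p(\P)$.

\subsection{Ergodicity, uniformly in the current}\label{sect:erg}

Let $P_{r,t}$ be the transition kernels of \eqref{eq:SDE2}, and put $V(v):=1+|v|$ and $\|F\|_V:=\sup|F|/V$. Ergodicity for a fixed smooth current is proved in \cite{HLT,Ho20} by a Lyapunov function, control paths and local densities. We follow this scheme, but need uniform constants and a lower bound on $\mu_t$.

\begin{lem}\label{lem:erg}
\begin{enumerate}
\item[(i)] If $\Phi_r=v$, then $\|\Phi_t\|_p\le Ce^{-c(t-r)}|v|+C_p$ for all $t\ge r$ and $p<\infty$. Moreover, $\sup_{r\le t\le n}|\Phi_t|=o_\P(\sqrt n)$.
\item[(ii)] There is a unique $T$-periodic family of laws $\mu_t$ with $\mu_rP_{r,t}=\mu_t$, and
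\[
|P_{r,t}F(v)-\mu_tF|\le Ce^{-c(t-r)}\|F\|_VV(v).
\]
\item[(iii)] $O\ne\emptyset$, and on each compact $K\subset\R^2\times O$ we have $\mu_t\ge c_K\,\mathrm{Leb}$ for all $t$.
\end{enumerate}
\end{lem}

\begin{proof}
1.) By (A2), $af(a+z,y)\le C(1+z^2)-ca^2$. Hence
\[
A_t^2\le e^{-c(t-r)}a^2+C\int_r^te^{-c(t-t')}(1+Z_{t'}^2)dt'.
\]
As $Z$ is an Ornstein-Uhlenbeck process with bounded forcing, there is no explosion and (i) follows.

2.) Given the starting point, $b(t,\Phi_t)$ is a functional of the path of $X$ with linear growth. By Girsanov's Theorem \cite[Corollary 3.5.16]{KS}, the law of $X$ on a bounded time interval has the density
\begin{equation}\label{eq:Girsanov}
\exp\Big(\frac1{\sigma^2}\int b\,dX-\frac1{2\sigma^2}\int b^2dt\Big)
\end{equation}
with respect to the law of $x+\sigma W$. It\^o's formula for a primitive of $b$ in $x$ removes the stochastic integral. So \eqref{eq:Girsanov} is bounded below on bounded sets of paths and starting points, uniformly in $f$ and in the initial time.

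3.) Let $K_0\subset\mathtt E$ be compact and let $\mathcal U$ be an open neighbourhood of $(x',a',y')\in\R^2\times\mathtt A$. We claim that for each sufficiently large $t$, the probability $P_{r,r+t}(v,\mathcal U)$ is bounded below uniformly in $v\in K_0$, $r$ and $f$.

Choose $x_0$ with $f(-x_0,\cdot)\ge1$ and $f(x_0,\cdot)\le-1$ for all $f$. Consider the path for $X$ which stays at $-x_0$ for a time $t_1$ and at $x_0$ for a time $t_2$. During a further fixed time $t_3$ it first rests at $0$, which brings $Y$ close to $y^*$, and then follows a control that leads from $y^*$ close to $y'$. The last stage changes $A$ by a bounded amount. So for large $t$, the intermediate value theorem gives a splitting $t_1+t_2=t-t_3$ for which $A$ ends at $a'$.

After a modification on short intervals, the path is continuous with end points $x$ and $x'$, and the final state is still in $\mathcal U$. This remains true in a uniform tube around the path and for nearby $(v,f)$. The claim follows from 2.) and compactness of $K_0\times\cF$.

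4.) Fix $f$ and $v'=(x',a',y')\in\R^2\times(0,1)^L$. Let $\omega\colon[0,1]\to\R$ be a smooth loop at $x'$ whose range contains $J$. Drive $(A,Y)$ by the path $\omega(t/\tau)$, $t\le\tau$, from the point $v''=v'+O(\tau)$ for which the final state is $v'$. The derivative of $(A_\tau,Y_\tau)$ with respect to the path, in the direction $e(t/\tau)$, is
\[
\tau\int_0^1\d_x(f,g)(\omega(r),y')\,e(r)dr+O(\tau^2).
\]
By (A3) there are smooth $e_1,\ldots,e_d$, vanishing at $0$ and $1$, for which these integrals span $\R^d$. Add $e_0(r):=r$. For small $\tau$ the final state is then a local diffeomorphism of the $d+1$ coefficients of these directions. The same argument with the initial value $y^*$ shows that $O\neq\emptyset$.

Write Brownian Motion on $[0,\tau]$ as a non-degenerate Gaussian combination of the $e_i(\cdot/\tau)$ plus an independent remainder. The inverse function theorem applies uniformly when the remainder, the starting point and the current vary in small neighbourhoods of their reference values. The remainder falls into its neighbourhood with positive probability. With 2.) we obtain $P_{r,r+\tau}(v,\cdot)\ge c\,\mathrm{Leb}$ near $v'$, for all $r$, all $v$ near $v''$ and all currents near $f$.

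5.) If $y'\in O$, then $v''\in\R^2\times O$ for small $\tau$. Steps 3.) and 4.) and compactness of $K\times\cF$ thus give, for all large $t$,
\begin{equation}\label{eq:minor}
P_{r,r+t}(v,\cdot)\ge c(t)\,\mathrm{Leb}|_K\quad\text{for all $v\in K_0$, $r$ and $f$.}
\end{equation}
We use Harris' Theorem in the following form \cite{HM}. If a kernel $P$ satisfies $PV\le V/2+C$ and is bounded below on $\{V\le5C\}$ by a fixed measure of mass $c>0$, then it is geometrically ergodic in $V$-norm, with constants depending only on $c$ and $C$. By (i) and \eqref{eq:minor}, this applies to $P_{r,r+t}$ for a large multiple $t$ of $T$, which proves (ii). For (iii), take $K_0$ with $\mu_r(K_0)\ge1/2$ and integrate \eqref{eq:minor} against $\mu_r$.
\end{proof}

From now on $\Phi$ is stationary or starts in a fixed bounded set. For measurable $F(t,v)$, the function $\psi_1(t,v):=\int_t^\infty(P_{t,r}F(r,\cdot)(v)-\mu_rF(r,\cdot))dr$ is bounded by $C\|F\|_VV$, and
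\[
M^F_t:=\psi_1(t,\Phi_t)-\psi_1(0,\Phi_0)+\int_0^t\big(F(r,\Phi_r)-\mu_rF(r,\cdot)\big)dr
\]
is a martingale. Its increments over unit intervals have $L^p$-norms at most $C_p\|F\|_V$. Burkholder's inequality gives
\begin{equation}\label{eq:moment}
\|M^F_{r+\ell}-M^F_r\|_p+\Big\|\int_r^{r+\ell}\big(F(t,\Phi_t)-\mu_tF(t,\cdot)\big)dt\Big\|_p\le C_p\|F\|_V\sqrt{1+\ell}.
\end{equation}
Let $F$ be continuous and $T$-periodic. Then so is $\psi^F(t,v):=\psi_1(t,v)-\int_0^t(\mu_rF(r,\cdot)-\bar F)dr$, and
\begin{equation}\label{eq:Poisson}
(F(t,\Phi_t)-\bar F)dt=dM^F_t-d\psi^F(t,\Phi_t),\qquad\|\psi^F\|_V\le C\|F\|_V.
\end{equation}
In particular, $\Gamma(\phi,\phi')$ exists and is the stationary expectation of $T^{-1}\langle M^\phi,M^{\phi'}\rangle_T$. For fixed $w\in C^1[0,1]$, integration by parts yields
\begin{equation}\label{eq:weighted}
\Big\|\int_r^{r+\ell}w\big(\tfrac{t-r}\ell\big)(F(t,\Phi_t)-\bar F)dt-\int_r^{r+\ell}w\big(\tfrac{t-r}\ell\big)dM_t^F\Big\|_2\le C\|F\|_V.
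\end{equation}

\subsection{Lower bounds for the long-run variance}\label{sect:var}

Noise acts only in the direction $x$, so $\Gamma(\phi)$ controls only one derivative of $\psi^\phi$. The next lemma expresses this without assuming any smoothness of $\psi^\phi$.

\begin{lem}\label{lem:dual}
Let $\phi(x,y)$ be continuous with $\|\phi\|_V<\infty$, and put $\tilde\psi:=T^{-1}\int_0^T\psi^\phi(t,\cdot)dt$. If $\zeta\in C^1$ and $\eta\in C^2$ are supported in a compact set $K\subset\R^2\times O$, then
\begin{align}
\Big|\int\tilde\psi\,\d_x\zeta\,dv\Big|&\le C_K\Gamma(\phi)^{1/2}\|\zeta\|_{L^2},\label{eq:dual1}\\
\Big|\int(\phi-\bar\phi)\eta\,dv-\int\tilde\psi\,\big(f\d_a\eta+\dv_y(g\eta)\big)dv\Big|&\le C_K\Gamma(\phi)^{1/2}\|\eta\|_{H^1}.\label{eq:dual2}
\end{align}
\end{lem}

\begin{proof}
Write $\psi=\psi^\phi$ and $M=M^\phi$, and allow $\zeta$ to be a $C^1$ function of $(t,v)$. Let $\tau\to0$ and $\Delta:=W_{t+\tau}-W_t$. We may restrict all expectations to the event $\{\sup_{r\le\tau}|W_{t+r}-W_t|\le\tau^{2/5}\}$, since its complement has probability $O(\tau^k)$ for every $k$. On this event the flow $v=\Phi_t\mapsto v'=\Phi_{t+\tau}$ is a $C^1$-diffeomorphism near $K$. With $\mathbf b:=(b,f,g)$ we have, uniformly,
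\[
v=v'-(\sigma\Delta,0,0)-\tau\mathbf b(t,v')+o(\tau),\qquad dv=\big(1-\tau\dv\mathbf b(t,v')+o(\tau)\big)dv'.
\]
A change of variables and Taylor expansion of $\zeta$ and $\eta$ give
\begin{align}
\int\zeta(t,v)\,\E_{t,v}[\Delta\,\psi(t+\tau,\Phi_{t+\tau})]dv&=-\sigma\tau\int\psi(t+\tau,v)\,\d_x\zeta(t,v)dv+o(\tau),\label{eq:t1}\\
\int\eta(v)\,\E_{t,v}[\psi(t+\tau,\Phi_{t+\tau})]dv&=\int\psi(t+\tau,v)\Big(\eta+\tau\big(\tfrac{\sigma^2}2\d_x^2\eta-\dv(\mathbf b\eta)\big)\Big)dv+o(\tau).\label{eq:t2}
\end{align}

The expectation in \eqref{eq:t1} equals $\E_{t,v}[\Delta(M_{t+\tau}-M_t)]+O(\tau^{3/2})$. By Lemma \ref{lem:erg} (iii) and periodicity,
\[
\int_0^T\!\!\int_K\E_{t,v}(M_{t+\tau}-M_t)^2dv\,dt\le c_K^{-1}\tau T\,\Gamma(\phi).
\]
We integrate \eqref{eq:t1} over a period, apply the Cauchy-Schwarz inequality, divide by $\tau$, and obtain in the limit
\begin{equation}\label{eq:t3}
\Big|\int_0^T\!\!\int\psi\,\d_x\zeta\,dv\,dt\Big|\le C_K\Gamma(\phi)^{1/2}\|\zeta\|_{L^2([0,T]\times K)}.
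\end{equation}
This contains \eqref{eq:dual1}.

The expectation in \eqref{eq:t2} equals $\psi(t,v)-\tau(\phi(v)-\bar\phi)+o(\tau)$. After integration over a period the terms of order one cancel, and we are left with
\[
\int(\phi-\bar\phi)\eta\,dv-\int\tilde\psi\,\big(f\d_a\eta+\dv_y(g\eta)\big)dv=-\frac1T\int_0^T\!\!\int\psi\,\d_x\big(\tfrac{\sigma^2}2\d_x\eta-b\eta\big)dv\,dt.
\]
Now \eqref{eq:t3} gives \eqref{eq:dual2}.
\end{proof}

\begin{prop}\label{prop:Gamma}
\begin{enumerate}
\item[(i)] Let $Q\subset(\R\setminus\bar J)\times O$ be compact. Every continuous $\phi$ with support in $Q$ satisfies $\|\phi\|_{H^{-1}(\R^d)}\le C\,\Gamma(\phi)^{1/2}$.
\item[(ii)] We always have $\bar f=0=\Gamma(f)$. Under (C), a function $\phi\in\cV$ satisfies $\Gamma(\phi)=0$ if and only if $\phi\in\mathrm{span}\{1,f\}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We have to bound $\int\phi\eta_0$ for smooth $\eta_0(x,y)$. After multiplication by a fixed cutoff function, $\eta_0$ is supported in a fixed compact subset of $(\R\setminus\bar J)\times O$. The idea is to correct $\eta_0$ over $J$, where $\phi$ vanishes, so that the transport term in \eqref{eq:dual2} becomes an $x$-derivative.

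Let $G:=(1,f,g_1,\ldots,g_L)^\top$, and let $\chi\ge0$ be smooth with $\{\chi>0\}=J$. By (A2) and (A3), the matrix $H(y):=\int\chi(x)GG^\top(x,y)dx$ has an inverse that is bounded in $C^2$ on compact subsets of $O$, uniformly in $f$. Put
\[
\eta_1(x,y):=\eta_0(x,y)-\chi(x)G(x,y)^\top H(y)^{-1}\int G(x',y)\eta_0(x',y)dx'.
\]
Then $\int G\eta_1dx=0$ for all $y$. Let $\eta(v):=\rho(a)\eta_1(x,y)$ with a fixed $\rho\in C_c^\infty(\R)$ of integral one. We have
\[
\|\eta\|_{H^1}\le C\|\eta_0\|_{H^1}\qquad\text{and}\qquad\int(\phi-\bar\phi)\eta\,dv=\int\phi\eta_0\,dx\,dy.
\]
The function $f\d_a\eta+\dv_y(g\eta)$ has integral zero in $x$ for all $(a,y)$. It therefore equals $\d_x\zeta$, where $\zeta\in C^1$ is supported in a fixed compact subset of $\R^2\times O$ and $\|\zeta\|_{L^2}\le C\|\eta_0\|_{H^1}$. Adding \eqref{eq:dual1} and \eqref{eq:dual2} gives $|\int\phi\eta_0|\le C\Gamma(\phi)^{1/2}\|\eta_0\|_{H^1}$.

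(ii) The first claim and the ``if'' part follow from $\int_0^tf(X_r,Y_r)dr=A_t-A_0$. Let $\Gamma(\phi)=0$. By Lemma \ref{lem:dual}, on $\R^2\times O$ the function $\tilde\psi$ does not depend on $x$, and in the sense of distributions
\[
\phi-\bar\phi=-f\d_a\tilde\psi-\sum_j\big(\alpha_j(x)(1-y_j)-\beta_j(x)y_j\big)\d_{y_j}\tilde\psi.
\]
Since $\phi$ and $f$ are affine in $x$, comparing the coefficients of $\alpha_j(x)$ shows that $\nabla_y\tilde\psi=0$. So for $y$ in a ball inside $O$, the function $\tilde\psi$ depends on $a$ alone. Integration against $\rho(a)$ shows that $\phi-\bar\phi$ is a constant multiple of $f$ for these $y$. Both are polynomials, so this holds everywhere.
\end{proof}

\subsection{The limit experiment for conductance-based currents}

\begin{proof}[Proof of Theorem \ref{thm:par}]
1.) Put $\eps=(\eps',\eps''):=n^{-1/2}h$, and write $\tilde S=S_{(\tilde\theta,\tilde T)}$ for the signal in \eqref{eq:local}. Thus $\eps_1=\tilde\theta-\theta$ and $\eps_2=n(\tilde T-T)$. By \eqref{eq:reconstruct}, passing to the parameters \eqref{eq:local} changes the drift of $X$, as a functional of its path, by
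\[
\Delta_t=(\tilde S-S)(t)+\eps_3u(\Phi_t)+\gamma\,\eps''^\top U^n_t,\qquad
U^n_t:=\begin{pmatrix}n^{-1/2}\big(\gamma^{-1}\phi(\Phi_t)+\int_0^t\phi(\Phi_r)dr\big)\\ (\gamma^{-1}+t)/n\\1\end{pmatrix}.
\]
By \eqref{eq:Girsanov} the log-likelihood ratio is $\sigma^{-2}\Lambda_n(\eps)$, where
\[
\Lambda_n(\eps):=\sigma\int_0^n\Delta_tdW_t-\frac12\int_0^n\Delta_t^2dt.
\]
We set
\[
R^n_t:=\frac1\sigma\begin{pmatrix}\xi_{t/n}(t,\Phi_t)\\ \gamma U^n_t\end{pmatrix},\qquad
\cS_n:=\frac1{\sqrt n}\int_0^nR^n_tdW_t,\qquad\cJ_n:=\frac1n\int_0^nR^n_t(R^n_t)^\top dt.
\]

2.) Consider the continuous martingale
\[
\Big(W,\ M^\phi,\ \int_0^\cdot\nabla_\theta S_\theta(t/T)dW_t,\ \int_0^\cdot S'_\theta(t/T)dW_t,\ \int_0^\cdot u(\Phi_t)dW_t\Big).
\]
By Lemma \ref{lem:erg} and the ergodic theorem, its bracket divided by $t$ converges almost surely to a constant. Under diffusive scaling it therefore converges to a Brownian Motion $(\sW,\sB,\sG^1,\sG^2,\sG^3)$ with constant covariance, see \cite[Corollary VIII.3.24]{JS}. By the choice of $\phi$, the component $\sB$ is standard. The three integrands have average zero, so $\sW$ is uncorrelated with the $\sG^i$. By \eqref{eq:Poisson} and Lemma \ref{lem:erg} (i), the process $(U^n_{nr})_{r\le1}$ converges to $U$ in $C[0,1]$, jointly with the martingale.

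Two symmetries of the model imply that $\sB$ is uncorrelated with $\sW$ and with $\sG^2$. Replace the signal by $S+\sigma n^{-1/2}$, or by $S_\theta(\cdot/T+\sigma n^{-1/2})$. In the first case, $(X,Y)$ has the law of the original model with a shifted $Z_0$ (Remark \ref{rem:shift}). In the second case it has the law of the original model started at a shifted time. Since $\bar\phi=0$, in both cases \eqref{eq:Poisson} shows that the expectation of $n^{-1/2}\int_0^n\phi(\Phi_t)dt$ tends to zero.

On the other hand, the Girsanov densities of these two changes of signal are bounded in $L^2$. They converge, jointly with the above, to $\exp(N-\frac12\mathrm{Var}\,N)$, where $N=\sW_1$ and $N=\sG^2_1$ respectively. Uniform integrability follows from \eqref{eq:moment}, and we get
\[
0=\E\big[\sB_1\exp(N-\tfrac12\mathrm{Var}\,N)\big]=\mathrm{Cov}(\sB_1,N).
\]
Put $\sG:=\sigma^{-1}(\sG^1_1,-T^{-2}\int_0^1r\,d\sG^2_r,\sG^3_1)$. This vector has covariance $\cI$, and $\sW$ is independent of $(\sB,\sG)$. Also $\mathrm{Cov}(\sB_r,\sG)=r\,\mathrm{Cov}(\sB_1,\sG)$, so $\sG$ is independent of the bridge.

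3.) We will use the following fact twice. If $\int_0^n|F_t|dt=O_\P(n)$ and $\sup_{t\le n}|\int_0^tF_rdr|=o_\P(n)$, uniformly over some family of processes $F$, then uniformly over this family
\begin{equation}\label{eq:osc}
\int_0^nF_tU^n_tdt=o_\P(n).
\end{equation}
To see this, approximate the processes $U^n_{n\cdot}$, which are tight in $C[0,1]$, by step functions on a fixed grid.

By \eqref{eq:osc}, the off-diagonal block of $\cJ_n$ tends to zero. The upper left block tends to $\cI$ by the ergodic theorem. Stochastic integrals with respect to Brownian Motions converge jointly with their integrands and integrators \cite[Theorem 2.2]{KP}. Hence $(\cS_n,\cJ_n)\Rightarrow(\cS,\cJ)$.

The function $u$ is strictly increasing in $a$, so $c_u:=\overline{(u-\mu_tu)^2}>0$ by Lemma \ref{lem:erg} (iii). Together with (S2), this shows that $\cI$ is invertible. Almost surely no non-trivial combination of the components of $\sB$ is affine, so $\cJ$ is invertible.

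4.) We compare \eqref{eq:contrast} with $\Lambda_n$. Let $\delta_t:=\tilde f(X_t,\hat Y_t)-\tilde f(X_t,Y_t)$. Then $\hat b_t$ equals the true drift functional for the parameters $(\tilde\theta,\tilde T,\tilde f,z-\int_0^\infty\delta_rdr)$ plus
\[
e_t:=\delta_t-\gamma\int_t^\infty\delta_rdr.
\]
Since $z$ is free, we may use these shifted parameters, and we describe them by $\eps$ as in 1.). The process $e$ is linear in $\tilde f$, and decays exponentially in every $L^p$ by \eqref{eq:contract}. Up to a constant, it adds $\sigma\int e\,dW-\int e\Delta\,dt-\frac12\int e^2dt$ to $\Lambda_n$; the anticipating part of the first integral is defined by integration by parts. So the increment of \eqref{eq:contrast} from $0$ to $\eps$ is, uniformly in $\eps$,
\begin{equation}\label{eq:Lambdahat}
\hat\Lambda_n(\eps)=\Lambda_n(\eps)+O_\P(1)(\varrho+\varrho^2),\qquad\varrho:=\big(|(\eps_1,\eps_2)|\wedge1\big)+|(\eps_3,\eps'')|.
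\end{equation}

5.) We show that the maximizer $\hat\eps$ tends to zero in probability. Let $F$ be $\tilde S$ or one of its derivatives of order at most two in $(\eps_1,\eps_2)$. By (S1), $F$ and its gradient in $(\eps_1,\eps_2)$ are bounded on $[0,n]$. In these coordinates $\cK$ is covered by $O(n)$ cubes of a fixed small size. Sobolev's inequality on each cube, with \eqref{eq:moment} for a large $p$, gives
\begin{equation}\label{eq:unif}
\sup_\cK\Big|\int_0^nF\,dW\Big|+\sup_\cK\Big|\int_0^nF(t)\big(u(\Phi_t)-\mu_tu\big)dt\Big|=O_\P(n^{1/2+1/p})=o_\P(n).
\end{equation}
The signals have uniformly bounded primitives, so \eqref{eq:osc} applies to them, and it also applies to $u(\Phi_t)$. Therefore, uniformly in $\eps$,
\[
\frac2n\hat\Lambda_n(\eps)=-\frac1n\int_0^n(\tilde S-S+\eps_3\mu_tu)^2dt-c_u\eps_3^2-\frac{\gamma^2}n\int_0^n(\eps''^\top U^n_t)^2dt+o_\P(1)(1+\varrho^2).
\]
By 3.), a maximizer exists with probability tending to one. From $\hat\Lambda_n(\hat\eps)\ge0$ we see that, at the maximizer, $\eps_3$, $\eps''$ and $n^{-1}\int_0^n(\tilde S-S)^2dt$ tend to zero in probability.

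It remains to prove a deterministic statement: if $(\theta_n,T_n)\in\cK$ and $n^{-1}\int_0^n(S_{(\theta_n,T_n)}-S)^2dt\to0$ along a subsequence, then $\theta_n\to\theta$ and $n(T_n-T)\to0$ along it. We may assume that $(\theta_n,T_n)\to(\theta^*,T^*)$. Let $c_k$ and $c_k^*$ be the absolutely summable Fourier coefficients of $S_\theta$ and $S_{\theta^*}$. Take any $k$ with $c_k\ne0$; such $k$ exist and are non-zero. For all $r\in(0,1]$,
\[
\frac1{rn}\int_0^{rn}S_{\theta^*}(t/T_n)e^{-2\pi ikt/T}dt\to c_k.
\]
Only an index $k^*$ with $k^*/T^*=k/T$ can contribute to the limit. With $\omega_n:=n(k^*/T_n-k/T)$, we thus have $c^*_{k^*}r^{-1}\int_0^re^{2\pi i\omega_nt}dt\to c_k$ for all $r$. This forces $\omega_n\to0$ and $c^*_{k^*}=c_k$. The two signals also have the same mean square, so Parseval's identity gives $S_{(\theta^*,T^*)}=S$. By (S3), $(\theta^*,T^*)=(\theta,T)$. Hence $k^*=k$, and $\omega_n\to0$ means $n(T_n-T)\to0$.

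6.) Taylor expansion in $(\eps_1,\eps_2)$ gives $\Delta_t=\sigma\eps^\top R^n_t+O(|\eps|^2)$. By \eqref{eq:unif}, the stochastic integral of the remainder is $o_\P(n)|\eps|^2$. So both $\sigma^{-2}\Lambda_n$ and $\sigma^{-2}\hat\Lambda_n$ equal
\[
h^\top\cS_n-\tfrac12h^\top\cJ_nh+o_\P(1)(|h|+|h|^2),
\]
uniformly for $\eps$ in any sequence of balls shrinking to $0$. This completes (i). Comparing $\hat h:=n^{1/2}\hat\eps$ with $h=0$ shows that $\hat h$ is tight. Comparing it with $\cJ_n^{-1}\cS_n$ then shows that $\hat h=\cJ_n^{-1}\cS_n+o_\P(1)$.

7.) By conditioning on $(\sB,\sG)$ we see that $\exp(h^\top\cS-\frac12h^\top\cJ h)$ has expectation one. So we have contiguity, and Le Cam's Third Lemma applies whenever $h^n\to h$. Under the limit law with parameter $h$, the following hold:
\begin{itemize}
\item the law of $(\sB,\sG)$ depends only on $h'$, and $\sG\sim\cN(\cI h',\cI)$;
\item the bridge keeps its law and its independence from $\sG$;
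\item $\sW-\frac\gamma\sigma\int_0^\cdot h''^\top U_rdr$ is a Brownian Motion independent of $(\sB,\sG)$.
\end{itemize}
Since $\tilde\sB$ is a function of the bridge, block inversion shows that the first four components of $\cJ^{-1}\cS-h$ have the law of $\mathsf e$ for every $h$. This proves (ii).

8.) By the asymptotic minimax theorem of H\'ajek and Le Cam \cite[Section 7.4]{LC}, the left hand side in (iii) is at least any Bayes risk in the limit experiment. Give $h'$ and $h''$ independent priors $\cN(0,\tau_1\mathrm{Id})$ and $\cN(0,\tau_2\mathrm{Id})$. The posterior is Gaussian with covariance $(\cJ+\diag(\tau_1^{-1}\mathrm{Id},\tau_2^{-1}\mathrm{Id}))^{-1}$. By Anderson's Lemma, the Bayes risk is the expected loss of the first four components of a centred vector that is conditionally Gaussian with this covariance.

By 7.), the marginal law of $\cJ$ does not depend on $\tau_2$. As $\tau_2\to\infty$, the $h_4$-block of the covariance tends to $\sigma^2\gamma^{-2}(\int_0^1\tilde\sB\tilde\sB^\top dr)^{-1}$, whose law does not depend on $\tau_1$. Letting $\tau_1\to\infty$ afterwards gives $\E\,l(\mathsf e)$.
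\end{proof}

\subsection{Nonparametric estimation}

Grant (H), and fix a bounded open interval $I$ with $Q\subset I\times O$. For bounded continuous $\phi$ on $\R\times[0,1]^L$, define the seminorm
\[
\tn\phi:=\inf\big\{\|\Psi\|_{C^1}+\|\phi-\d_x^2\Psi\|_\infty\;\big|\;\Psi(x,y)\text{ smooth, }\Psi=0\text{ for }x\notin I\big\}.
\]
Part (i) of the next lemma is the counterpart to Proposition \ref{prop:Gamma} (i).

\begin{lem}\label{lem:norm}
\begin{enumerate}
\item[(i)] For fixed $w\in C^1[0,1]$ and all $r\ge0$, $\ell>0$,
\[
\Big\|\int_r^{r+\ell}w\big(\tfrac{t-r}\ell\big)(\phi(\Phi_t)-\bar\phi)dt\Big\|_2\le C\sqrt{1+\ell}\;\tn\phi.
\]
\item[(ii)] For $\eps\le1$, the set $\cH$ contains an $\eps$-net for $\tn\cdot$ with at most $\exp(C_0\eps^{-d/(s+1)})$ elements. The constant $C_0$ depends only on $\cH$ and $I$.
\item[(iii)] Let $\nu:=(1+d/2)/(s+1+d/2)<1/2$. All $\phi\in\cH-\cH$ satisfy
\[
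\|\phi\|_{L^2}\le C\|\phi\|_{H^{-1}}^{s/(s+1)}\qquad\text{and}\qquad\|\phi\|_\infty\le C\|\phi\|_{H^{-1}}^{1-\nu}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $F:=\phi-\d_x^2\Psi-2\sigma^{-2}(b\,\d_x\Psi+g\cdot\nabla_y\Psi)$. By It\^o's formula,
\[
\phi(\Phi_t)dt=F(t,\Phi_t)dt+2\sigma^{-2}\big(d\Psi(\Phi_t)-\sigma\d_x\Psi(\Phi_t)dW_t\big).
\]
So $\bar F=\bar\phi$. Also $\|F\|_V\le C(\|\Psi\|_{C^1}+\|\phi-\d_x^2\Psi\|_\infty)$. Apply \eqref{eq:weighted} and \eqref{eq:moment} to $F$, integrate the term $d\Psi$ by parts, and use It\^o's isometry for the last term.

(ii) Regard $\phi\in\cH$ as a periodic function on a large cube around $\bar I\times[0,1]^L$. Decompose it smoothly into dyadic frequency bands, first in all variables and then in $x$. This gives $\phi=\sum_{0\le j\le k}\phi_{k,j}$ with $\|\phi_{k,j}\|_\infty\le C2^{-ks}$. Here $\phi_{k,j}$ belongs to a space $\mathcal T_{k,j}$ of trigonometric polynomials with frequencies $O(2^k)$, whose $x$-frequencies are of exact order $2^{k-j}$ if $j<k$ and are $O(1)$ if $j=k$. Thus $\dim\mathcal T_{k,j}\le C2^{kd-j}$.

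Take $\chi\in C_c^\infty(I)$ equal to one on the projection of $Q$, so that $\phi=\chi(x)\phi$. For $p\in\mathcal T_{k,j}$,
\[
\tn{\chi p}\le C2^{2j-k}\|p\|_\infty.
\]
This is trivial for $j=k$. Otherwise use $\Psi=\chi\,\d_x^{-2}p$, noting that Bernstein's inequalities give $\|\d_x^{-2}p\|_{C^1}\le C2^k2^{-2(k-j)}\|p\|_\infty$.

Define real numbers $k_j$ by $2^{k_j(s+1)}=2^{(2+1/d)j}/\eps$. Discard all terms with $k>k_j$. For $k\le k_j$, round $\phi_{k,j}$ to a sup-norm net of mesh $2^{-ks-(s+2)(k_j-k)}$ in the ball of radius $C2^{-ks}$ of $\mathcal T_{k,j}$. The total error in $\tn\cdot$ is at most
\[
C\eps\sum_{j,k}2^{-j/d}2^{-|k-k_j|}\le C\eps.
\]
By comparison of volumes, the logarithm of the number of possible outcomes is at most
\[
C\sum_j\sum_{k\le k_j}2^{kd-j}(1+k_j-k)\le C\eps^{-\frac d{s+1}}\sum_j2^{j\left(\frac{2d+1}{s+1}-1\right)}\le C\eps^{-\frac d{s+1}}.
\]
Pick one element of $\cH$ for each outcome that occurs, and rescale $\eps$.

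(iii) Let $\phi_\delta$ be the convolution of $\phi$ at scale $\delta\le1$ with a kernel whose Fourier transform is smooth, compactly supported, and equal to one near zero. Then
\[
\|\phi-\phi_\delta\|_\infty\le C\delta^s,\qquad\|\phi_\delta\|_{L^2}\le C\delta^{-1}\|\phi\|_{H^{-1}},\qquad\|\phi_\delta\|_\infty\le C\delta^{-1-d/2}\|\phi\|_{H^{-1}}.
\]
Since $\phi$ is supported in $Q$, both claims follow by optimizing over $\delta$.
\end{proof}

We can now define the estimator. Put
\[
m:=\big\lceil(1+16C_0)\,n^{d/(s+d+1)}\big\rceil,\qquad\ell:=n/m\asymp n^{(s+1)/(s+d+1)}.
\]
By Lemma \ref{lem:norm} (ii), there is a $1/\ell$-net $\cF_n\subset\cF$ for $\tn\cdot$ with $\log|\cF_n|\le m/16$. Fix $w\in C_c^\infty((\frac12,1))$ with $\int w=0$ and $\int w^2=1$, and let $w_i(t):=w(t/\ell-i+1)$. The residual of a candidate $\tilde f$ in the $i$-th window is
\[
\hat\rho_i(\tilde f):=\ell^{-1/2}\int_0^nw_i(t)\big(dX_t-\tilde f(X_t,\hat Y_t)dt\big),\qquad i=1,\ldots,m.
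\]
Let $\check f_n$ minimize over $\cF_n$ the $\lceil m/2\rceil$-th smallest of the numbers $|\hat\rho_i(\tilde f)|$. This is Rousseeuw's least median criterion \cite{Rou}, applied to long windows. Its analysis uses a small-ball estimate in the spirit of \cite{Men}.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:np}]
1.) Let $\rho_i$ be defined like $\hat\rho_i$ with $Y$ in place of $\hat Y$. By \eqref{eq:contract} and (A2), we have $|\hat\rho_i(\tilde f)-\rho_i(\tilde f)|\le1/\ell$ for all $i$ and $\tilde f\in\cF$, outside an event of probability $Ce^{-c\ell}$. The variable $\rho_i$ depends only on the path of $\Phi$ on $[(i-\frac12)\ell,i\ell]$. By Lemma \ref{lem:erg}, the joint law of these $m$ pieces is within $Cme^{-c\ell}$ in total variation of the product of their stationary laws. We compute with this product law. By \eqref{eq:SDE},
\[
\rho_i(\tilde f)=\Xi_i(f-\tilde f)+N_i,
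\]
where
\[
\Xi_i(\phi):=\ell^{-1/2}\int w_i(t)\phi(\Phi_t)dt,\qquad N_i:=-\ell^{-3/2}\int w'(t/\ell-i+1)Z_tdt.
\]
Since $\int w'=0$, \eqref{eq:weighted} and \eqref{eq:moment} give $\|N_i\|_2\le C/\ell$. Let $f^*\in\cF_n$ satisfy $\tn{f-f^*}\le1/\ell$. Since $\int w=0$, Lemma \ref{lem:norm} (i) gives $\|\Xi_i(f-f^*)\|_2\le C/\ell$. Hence there is a constant $C_1$ with
\begin{equation}\label{eq:good}
\P(|\rho_i(f^*)|>C_1/\ell)\le\tfrac14\qquad\text{and}\qquad\P(|N_i|>C_1/\ell)\le\tfrac18.
\end{equation}

2.) We claim that $\Xi_i(\phi)/\Gamma(\phi)^{1/2}\Rightarrow\cN(0,1)$, uniformly in $i$, in $f$, and in $\phi\in\cH-\cH$ with $\|\phi\|_{H^{-1}}\ge1/\ell$. By Proposition \ref{prop:Gamma} (i) and Lemma \ref{lem:norm} (iii), the function $F:=\phi/\Gamma(\phi)^{1/2}$ is bounded by $C\ell^\nu$. As $\nu<1/2$, \eqref{eq:weighted} reduces the claim to the martingale $\ell^{-1/2}\int w_idM^F$. It suffices to show that its bracket tends to one in probability, uniformly.

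Let $\Delta_k:=\langle M^F\rangle_{(k+1)T}-\langle M^F\rangle_{kT}$. These variables are non-negative, stationary and exponentially mixing, with mean $T$. By \eqref{eq:moment} and the Burkholder-Davis-Gundy inequality, $\|\Delta_k\|_{p'}\le C_{p'}\ell^{2\nu}$ for all $p'$. For $2<p<p'$, interpolation between $L^1$ and $L^{p'}$ gives
\[
\|\Delta_k\|_p^2\le C\ell^{4\nu(1-1/p)/(1-1/p')}.
\]
This is $o(\ell)$ if $p$ is close to $2$ and $p'$ is large. Davydov's inequality \cite[Section 1.2.2]{Dou} gives $|\mathrm{Cov}(\Delta_0,\Delta_k)|\le Ce^{-ck}\|\Delta_0\|_p^2$. So $\ell^{-1}\sum_kw_i(kT)^2\Delta_k$ tends to $\int w^2=1$ in $L^2$. It differs from the bracket by $O(1/\ell)$ in $L^1$, and the claim follows.

3.) Call $\tilde f\in\cF_n$ \emph{distant} if $\|\tilde f-f\|_{H^{-1}}\ge C_2/\ell$. Then $\Gamma(f-\tilde f)^{1/2}\ge cC_2/\ell$ by Proposition \ref{prop:Gamma} (i). If $C_2$ and $n$ are large, 2.) and \eqref{eq:good} give
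\[
\P\big(|\rho_i(\tilde f)|\le(C_1+2)/\ell\big)\le\tfrac18+\P\big(|\Xi_i(f-\tilde f)|\le(2C_1+2)/\ell\big)\le\tfrac14.
\]
By Hoeffding's inequality, at least half of $m$ independent events of probability at most $1/4$ occur with probability at most $e^{-m/8}$. We take a union bound over $\cF_n$ and return to the original law and to $\hat\rho_i$. Outside an event of probability $2e^{-m/16}+Cme^{-c\ell}$, the criterion is at most $(C_1+1)/\ell$ at $f^*$ and strictly larger at every distant candidate. Then $\|\check f_n-f\|_{H^{-1}}\le C_2/\ell$, and Lemma \ref{lem:norm} (iii) gives
\[
\|\check f_n-f\|_{L^2}\le Cn^{-\frac s{s+d+1}},\qquad\|\check f_n-f\|_\infty\le Cn^{-\frac{s(s+1)}{(s+1+d/2)(s+d+1)}}.
\]
The exceptional event is negligible for the risk, because $\cH$ is bounded. The last fraction increases with $s$, and it exceeds $1/2$ at $s=2d+1$ because $8d^2+12d+4>7.5d^2+11d+4$.
\end{proof}

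For the lower bound we apply the van Trees argument (see \cite{GL}) conditionally on the data. This matters, because the observed information is very large in a few random directions and much smaller in most others.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:np}]
1.) Let $k:=\lceil n^{1/(s+d+1)}\rceil$ and $0\ne\Psi\in C_c^\infty((0,1)^d)$. Choose $N\asymp k^d$ disjoint cubes $p_i+(0,1/k)^d$ inside $Q$, and put
\[
\phi_i:=c_0k^{-s}(\d_x^2\Psi)(k(\cdot-p_i)).
\]
For small $c_0$ we have $f_\lambda:=f_0+\sum\lambda_i\phi_i\in\cF$ for all $\lambda\in[-1,1]^N$. The $\phi_i$ are orthogonal with $\|\phi_i\|_{L^2}^2\asymp k^{-2s-d}$. For all choices of signs,
\begin{equation}\label{eq:signs}
\big\|\textstyle\sum\pm\phi_i\big\|_\infty\le Ck^{-s},\qquad\tn{\textstyle\sum\pm\phi_i}\le Ck^{-s-1}.
\end{equation}
By \eqref{eq:reconstruct} and \eqref{eq:Girsanov}, the log-likelihood is quadratic in $\lambda$. Its Hessian is $-\cJ$, where now $\cJ$ is the Gram matrix in $L^2[0,n]$ of the observable processes
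\[
R_i(t):=\sigma^{-1}\Big(\phi_i(X_t,Y_t)+\gamma\int_0^t\phi_i(X_r,Y_r)dr\Big).
\]

2.) Divide $[0,n]$ into $\lfloor N/4\rfloor$ intervals of equal length $\ell\asymp k^{s+1}$. Let $\Pi$ be the orthogonal projection on the functions that are affine on each interval. Then $\cJ=\cJ^{(1)}+\cJ^{(2)}$, where the summands are the Gram matrices of the $\Pi R_i$ and of the $R_i-\Pi R_i$. The rank of $\cJ^{(1)}$ is at most $N/2$.

On the interval starting at $r$, the function $\sigma R_i$ differs from an affine one by
\[
\phi_i(\Phi_t)+\gamma\int_r^t(\phi_i(\Phi_{t'})-\bar\phi_i)dt'.
\]
A sum of squares $\sum a_i^2$ is the average of $(\sum\pm a_i)^2$ over all signs. So \eqref{eq:signs} and Lemma \ref{lem:norm} (i) give, uniformly in $\lambda$,
\[
\E_{f_\lambda}\tr\cJ^{(2)}\le Cn\big(k^{-2s}+\ell k^{-2s-2}\big)\le CN.
\]

3.) Give $\lambda$ the prior density $\prod\cos^2(\pi\lambda_i/2)$. The posterior density $\varpi$ vanishes on the boundary of the cube together with its gradient. Integration by parts and the Cauchy-Schwarz inequality show that the posterior covariance is at least $\mathbf F^{-1}$, where
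\[
\mathbf F:=\int\frac{\nabla\varpi\nabla\varpi^\top}\varpi\,d\lambda=-\int\varpi\,\nabla^2\log\varpi\,d\lambda=\cJ+\mathbf H
\]
and $\mathbf H$ is diagonal with entries $\frac{\pi^2}2\int\cos^{-2}(\pi\lambda_i/2)\varpi(\lambda)d\lambda$. Under the joint law of $\lambda$ and $X$ we have $\E\tr\mathbf H=\pi^2N$. For an orthonormal basis $(e_j)$ of the kernel of $\cJ^{(1)}$,
\[
\tr\mathbf F^{-1}\ge\sum_j\frac1{e_j^\top\mathbf Fe_j}\ge\frac{(N/2)^2}{\tr(\cJ^{(2)}+\mathbf H)}.
\]
By Jensen's inequality and 2.), the Bayes risk for $\lambda$ under quadratic loss is at least $cN$. Hence the Bayes risk for $f_\lambda$ is at least $cNk^{-2s-d}\ge cn^{-2s/(s+d+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signal}]
The error $E:=\check Z-Z$ satisfies $E_0=-Z_0$ and $dE_t=(f(X_t,Y_t)-\check f_n(X_t,\hat Y_t))dt$. By \eqref{eq:contract}, (A2) and Theorem \ref{thm:np}, its total variation on $[0,n]$ is $o_\P(\sqrt n)$. Use the notation from the proof of Theorem \ref{thm:par}, with $\eps_3=0$ and $\eps''=0$. The increment of the criterion from $(\theta,T)$ to $(\tilde\theta,\tilde T)$ is
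\[
\Lambda_n(\eps)+\int_0^n(\tilde S-S)(t)\,(dE_t+\gamma E_tdt).
\]
By (S1), the primitives of the $S_\theta$ are again smooth and periodic. So on $[0,n]$ both $\tilde S-S$ and its primitive are bounded by $C(|\eps|\wedge1)$. After integration by parts, the additional term is $o_\P(\sqrt n)(|\eps|\wedge1)$, uniformly over $\cK$. It is thus both $o_\P(n)$ and $o_\P(1)|h|$. Steps 5.) and 6.) of the proof of Theorem \ref{thm:par}, in which only the signal terms remain, now apply with this bound in place of \eqref{eq:Lambdahat}. Finally, $\cS^0_n$ is centred Gaussian and its covariance tends to $\cI_0$.
\end{proof}

\end{document}
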